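# On the Efficiency of Approximate Bayesian Computation Below the Central Limit Scale

Claude

*Autonomous unpublished manuscript*

## Summary

When a summary statistic obeys a central limit theorem and has a well-behaved density, all bandwidths $\varepsilon_n=o(n^{-1/2})$ give approximate Bayesian computation the same asymptotic efficiency. We show that for discrete data there is typically a second transition, at which the efficiency rises to that of the full-data maximum likelihood estimator, and we locate it. For a regular model with infinite support, summarized by a generic $d$-dimensional sample mean, the transition is all-or-nothing. The approximate posterior is asymptotically the full-data posterior if the probability of the observed histogram exceeds $(n^{1/2}\varepsilon_n)^d$, and is otherwise the posterior predicted by the central limit theorem. For Poisson data the switch occurs at $\log(1/\varepsilon_n)\sim(\log n)^2/(4d\log\log n)$. For data taking $k+1$ values the critical bandwidth is $n^{-(k+d)/(2d)}$, and at this bandwidth there is an intermediate limit governed by a random lattice.

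## 1. Introduction

Approximate Bayesian computation fits a model by simulating from it and keeping the parameter values whose output resembles the data. It began in population genetics (Pritchard et al., 1999), and the data in many of its applications are counts.

Let $Y_1,\ldots,Y_n$ be independent observations with mass function $f_\theta$, summarized by $s_{\rm obs}=n^{-1}\sum_i g(Y_i)\in\mathbb R^d$. Given a prior $\pi$, a kernel $K$ and a bandwidth $\varepsilon_n$, the approximate posterior is

$$\pi_{\rm ABC}(\theta)\propto\pi(\theta)\,E_\theta\big[K\{(S_n-s_{\rm obs})/\varepsilon_n\}\mid s_{\rm obs}\big],\tag{1}$$

where $S_n$ is the summary of a simulated sample.

Li & Fearnhead (2018a, Theorem 1) show that, for every $\varepsilon_n=o(n^{-1/2})$, the mean of (1) has asymptotic variance $I_S^{-1}/n$. Here $I_S$ is the information in the normal approximation to the summary, which is usually smaller than the Fisher information $I_F$. Their conditions require the summary to have a density.

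For discrete data their conclusion cannot hold at all bandwidths. Suppose that $Y_i\in\{0,1,2\}$ and $g(y)=y^{1/2}$. As $2^{1/2}$ is irrational, the summary determines all three counts. A small enough bandwidth therefore gives the exact posterior, with variance $I_F^{-1}/n$. The same is true of almost every $g$.

We ask how the method passes from $I_S$ to $I_F$. One might expect a gradual improvement, with the frequencies of common values being recovered before those of rare ones. If so, a moderate reduction in bandwidth would repair part of a poor choice of summary.

Our main result shows that this does not happen. With infinite support and a generic summary, nothing is gained until exact copies of the observed histogram dominate the accepted simulations, and then everything is gained at once. The result covers every bandwidth $o(n^{-1/2})$, and identifies which outcome occurs for each dataset. With finite support the transition occurs at a polynomial bandwidth, and we find the limit there too.

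Existing theory for small bandwidths rests on local limit assumptions (Clarke & Ghosh, 1995; Li & Fearnhead, 2018a,b; Frazier et al., 2018). Frazier et al. (2018) assume a local limit theorem on every shrinking scale, and treat lattice summaries separately. They remark that their assumption applies to non-lattice sums. Our results show that it can fail for discrete summands, and give the range of bandwidths over which its consequences survive.

The closest probabilistic work is that of Bobkov (2018), who relates Edgeworth expansions to Diophantine approximation, and Dolgopyat & Fernando (2023). The latter show that, for scalar sums with $k+1$ generic atoms, these expansions break down at order $n^{-k/2}$, with an error described by a random lattice. We take from them the idea of using random lattices for finite support. Our second-moment argument for infinite support is related to those for random subset sums (Impagliazzo & Naor, 1996; Borgs et al., 2001). All-or-nothing transitions are known for recovering a discrete signal from many random measurements (Niles-Weed & Zadik, 2021). Here the number of measurements is fixed, and both phases are informative Gaussian experiments.

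## 2. Notation and Set-up

The observations take values in $\{0,\ldots,k\}$, or in $\{0,1,\ldots\}$, in which case we write $k=\infty$. The parameter lies in $\mathcal P\subset\mathbb R^p$, its true value is $\theta_0$, and $f=f_{\theta_0}$. Let $\phi_A$ denote the $N(0,A)$ density.

**Condition 1.** The set $\mathcal P$ is compact with $\theta_0$ in its interior. The prior density is bounded, and is continuous and positive at $\theta_0$.

**Condition 2.** The kernel satisfies $0\le K\le K(0)=1$, vanishes outside the unit ball, and is continuous at zero and almost everywhere.

This includes the uniform kernel of rejection sampling.

**Condition 3.** Each $f_\theta(y)$ is positive, and $\sum_y|f_\theta(y)-f_{\theta'}(y)|\le C_0|\theta-\theta'|$ on $\mathcal P$. The model is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and Fisher information $I_F$.

Put $s(\theta)=E_\theta g(Y)$ and $A={\rm var}_{\theta_0}g(Y)$. The last condition makes the parameter identifiable from the normal approximation to the summary.

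**Condition 4.** We have $\sup_\theta E_\theta|g(Y)|^{2p+4}<\infty$, the matrix $A$ is positive definite, and $|s(\theta)-s(\theta_0)|\ge c_0|\theta-\theta_0|$ on $\mathcal P$ for some $c_0>0$.

Under these conditions $s$ has derivative $D=E_{\theta_0}\{g(Y)\ell(Y)^T\}$ at $\theta_0$ (Ibragimov & Has'minskii, 1981, §I.7). The matrix $I_S=D^TA^{-1}D$ satisfies $0<I_S\le I_F$.

Let $\pi_n$ be the density of $t=n^{1/2}(\theta-\theta_0)$ under (1), and let $\theta_{\rm ABC}$ be the mean of (1). With $W_n=n^{1/2}\{s_{\rm obs}-s(\theta_0)\}$ and $V_n=n^{-1/2}\sum_i\ell(Y_i)$, the two natural approximations to $\pi_n$ are the densities

$$\pi_n^S=N(I_S^{-1}D^TA^{-1}W_n,\ I_S^{-1}),\qquad \pi_n^F=N(I_F^{-1}V_n,\ I_F^{-1}).$$

The first is the prediction of the existing theory. The second is the Bernstein–von Mises approximation to the full-data posterior.

Define $\|u\|=\int(1+|t|)|u(t)|\,dt$, and write $u_n\approx v_n$ if $\|u_n-v_n\|\to0$ in probability. This norm controls both posterior probabilities and posterior means. Throughout, $\varepsilon_n>0$ is non-random and

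$$b_n=n^{1/2}\varepsilon_n\to0.$$

## 3. Posterior Asymptotics for Infinite Support

An integer-valued $g$ hides no information below the scale $1/n$, so a general result must exclude some summaries. We start from any $g_0$ satisfying Condition 4 and perturb its values:

$$g(y)=g_0(y)+\eta U_y.\tag{2}$$

The $U_y$ are independent of each other and of the data, with a common Lipschitz density on $\mathbb R^d$ supported in the unit ball. They are drawn once, and the same $g$ is used for the data and for every simulation. The constant $\eta>0$ is fixed and can be arbitrarily small.

Let $H=(H_y)$ be the observed histogram, so that $H_y$ counts the observations equal to $y$. Let $Q$ be its multinomial mass function under $\theta_0$.

**Theorem 1.** *Assume Conditions 1–3 with $k=\infty$, and let $g$ be given by (2), where $g_0$ satisfies Condition 4 and $\eta$ is sufficiently small. Define*

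$$\mathcal E_n=\{Q(H)>b_n^d\}.$$

*(i) For every sequence $b_n\to0$, with probability taken over the data and $g$,*

$$\pi_n\approx 1_{\mathcal E_n}\,\pi_n^F+(1-1_{\mathcal E_n})\,\pi_n^S.$$

*(ii) If ${\rm pr}(\mathcal E_n)\to\beta$, then the law of $n^{1/2}(\theta_{\rm ABC}-\theta_0)$ given $g$ converges weakly, in probability, to*

$$\beta N(0,I_F^{-1})+(1-\beta)N(0,I_S^{-1}).$$

*Every $\beta\in[0,1]$ occurs for some bandwidth sequence.*

The event $\mathcal E_n$ does not involve the kernel, the prior or the values of $g$. Even at a critical bandwidth there is no intermediate posterior. The more probable histograms receive the full-data posterior and the others receive the summary-based one. The proof shows that $\mathcal E_n$ is asymptotically independent of $(W_n,V_n)$. Hence equal-tailed credible intervals have asymptotically exact coverage throughout the transition.

The proof also gives the simulation cost. If $t$ is proposed from a fixed bounded density, the acceptance probability has exact order $\max\{Q(H),b_n^d\}$ in probability. On $\mathcal E_n$, a proportion tending to one of the accepted simulations reproduce $H$ exactly. Since $Q(H)=O(n^{-r})$ for every $r$, the conclusion of Li & Fearnhead (2018a) holds at every polynomially small bandwidth, although the summary is almost surely sufficient.

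The next result locates the transition for common count models.

**Proposition 1.** *The following limits hold in probability.*

*(i) If $f(y+1)/f(y)\to e^{-a}$ with $0<a<\infty$, as for negative binomial data, then $-\log Q(H)/(\log n)^2\to1/(4a)$.*

*(ii) If $f(y+1)/f(y)=y^{-1+o(1)}$, as for finite Poisson mixtures, then $-\log Q(H)\log\log n/(\log n)^2\to1/4$.*

## 4. Posterior Asymptotics for Finite Support

Now let $d<k<\infty$. We may take $g(0)=0$ and index $H$ and $f_\theta$ by $1,\ldots,k$. Put

$$Z_n=n^{-1/2}(H-nf),\qquad \Sigma={\rm diag}(f)-ff^T,$$

and let $J$ be the derivative of $f_\theta$ at $\theta_0$. The matrix $G=\{g(1),\ldots,g(k)\}$ has rank $d$. After relabelling, write $G=(G_1,G_2)$ with $G_2$ square and invertible, and let $B=G_2^{-1}G_1$.

For a measure $\mu$ on $\mathbb R^{k-d}$, define the density

$$\pi(t;z,\mu)\propto\int\phi_\Sigma\{z+(u,-Bu)-Jt\}\,\mu(du).\tag{3}$$

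The vectors $(u,-Bu)$ form the null space of $G$. At $z=Z_n$, Lebesgue measure therefore gives $\pi_n^S$, while the point mass $\delta_0$ gives $\pi_n^F$. For a lattice $\Lambda\subset\mathbb R^{k-d}\times\mathbb R^d$, let

$$\mu_\Lambda=\sum_{(u,v)\in\Lambda}K(G_2v)\,\delta_u.$$

We can now treat fixed summaries, using the Diophantine condition

$$\inf_{m\in\mathbb Z^k\setminus\{0\}}|Gm|^d\,|m|^{k-d+\tau}>0.\tag{4}$$

By the Borel–Cantelli lemma, almost every $G$ satisfies (4) for all $\tau>0$. When $d=1$, so does every $G$ whose entries are algebraic and linearly independent over the rationals (Schmidt, 1970).

**Theorem 2.** *Assume Conditions 1–4 with $d<k<\infty$, and let $\varepsilon_n^*=n^{-(k+d)/(2d)}$.*

*(i) If (4) holds with $\tau=0$, then $\pi_n\approx\pi_n^S$ when $\varepsilon_n/\varepsilon_n^*\to\infty$, and $\pi_n\approx\pi_n^F$ when $\varepsilon_n/\varepsilon_n^*\to0$.*

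*(ii) If (4) holds for all $\tau>0$, the same conclusions hold when, for some $\delta>0$, $\varepsilon_n\ge n^\delta\varepsilon_n^*$ and $\varepsilon_n\le n^{-\delta}\varepsilon_n^*$ respectively.*

*(iii) Let $G$ have a density, be independent of the data and satisfy Condition 4 almost surely. Then the conclusions of (i) hold. If instead $\varepsilon_n/\varepsilon_n^*\to c\in(0,\infty)$, then*

$$\pi_n\to\pi(\cdot\,;Z,\mu_\Lambda),\qquad \Lambda=c^{-d/k}\Gamma,$$

*in distribution with respect to $\|\cdot\|$. Here $Z\sim N(0,\Sigma)$, the lattice $\Gamma$ has the invariant probability distribution on lattices of covolume one in $\mathbb R^k$, and $G,Z,\Gamma$ are independent.*

The critical limit is a mixture of normal densities, each with the full-data variance $I_F^{-1}$. Its components correspond to the histograms that the kernel confuses with the observed one.

Without an arithmetic condition, the guarantee that holds for all summaries ends at the scale $1/n$.

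**Proposition 2.** *Assume Conditions 1–3 with $d<k<\infty$.*

*(i) If $n\varepsilon_n\to\infty$, then $\pi_n\approx\pi_n^S$ for every summary satisfying Condition 4.*

*(ii) Let $k=2$, $d=1$ and $n\varepsilon_n\to0$. There is a residual set of $B\in\mathbb R$ such that, whenever $G=(B,1)$ satisfies Condition 4, $\pi_n\approx\pi_n^F$ along a subsequence.*

## 5. Examples

### 5.1. Genotype counts

Let $f_\theta=(\theta,1-2\theta,\theta)$ on $\{0,1,2\}$, with $\theta_0=1/4$ and $g(y)=y^{1/2}$. For non-zero integer vectors, $|m_1^2-2m_2^2|\ge1$, so (4) holds with $\tau=0$. We have

$$I_S^{-1}=\frac{5/8-2^{1/2}/4}{(2-2^{1/2})^2}=0.791\ldots,\qquad I_F^{-1}=\frac1{16}.$$

Thus the asymptotic variance of the posterior mean falls more than twelvefold as the bandwidth passes $n^{-3/2}$.

### 5.2. Poisson counts

Let the data be Poisson with mean $\theta$, and let $g_0$ be the indicator of zero. For small $\eta$, $I_S^{-1}$ is close to $e^{\theta_0}-1$, whereas $I_F^{-1}=\theta_0$. Take

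$$\varepsilon_n=\exp\{-c(\log n)^2/\log\log n\}.$$

By Theorem 1 and Proposition 1, the limiting variance is $I_S^{-1}$ for every $0<c<1/4$, and $I_F^{-1}$ for every $c>1/4$.

## 6. Discussion

For discrete data, $I_S$ need not measure the information contained in a summary. For generic summaries, it measures what approximate Bayesian computation can extract at a cost of smaller order than matching the whole histogram. This supports effort spent on a good linear reduction, as in Proposition 1 of Li & Fearnhead (2018a). Almost any reduction of the counts is lossless in principle, but a smaller bandwidth is an expensive way to exploit this.

Theorem 1 holds in probability over the perturbation. It does not locate the transition for a named summary on an infinite support, such as $\log(1+y)$ for Poisson data. That would seem to require Diophantine estimates in growing dimension.

## Supplementary Material

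## 7. Proof of Results from Section 3

### 7.1. Overview and Notation

We divide the simulated histograms into three groups. The observed histogram contributes the full-data likelihood. Other histograms of probability above $b_n^d$ are too few for any to be accepted. The rest are numerous enough for their contribution to be the same as at a much larger bandwidth, where the ordinary central limit theorem applies.

Write $b=b_n$, $\kappa=\int K$ and $K_h(v)=h^{-d}K(v/h)$. For a sequence $x$, put $Gx=\sum_yg(y)x_y$ and $|x|_\infty=\max_y|x_y|$. For two finitely supported sequences, put

$$\Delta(x,x^*)=\max_{y,z}|x_yx_z^*-x_zx_y^*|.$$

Let $Q_t$ be the mass function of the histogram at $\theta=\theta_0+n^{-1/2}t$, and let $R_t=Q_t/Q$. Take $H',H''\sim Q_t$, with $H,H',H'',g$ independent, and set

$$X=n^{-1/2}(H'-H),\qquad X^*=n^{-1/2}(H''-H).$$

We write $E_t$ for expectation over all these variables and $E_g$ for expectation over $g$ alone. Then $\pi_n(t)\propto r_n(t)L_n(t)$, where

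$$L_n(t)=E_t\{K(GX/b)\mid H,g\},\qquad r_n(t)=\pi(\theta)/\pi(\theta_0).$$

The function $r_n$ is uniformly bounded, vanishes for $\theta\notin\mathcal P$, and tends to one pointwise.

By local asymptotic normality (van der Vaart, 1998, Theorem 7.2),

$$\log R_t(H)=t^TV_n-t^TI_Ft/2+o_p(1)\tag{5}$$

for each $t$, and $Q_t$ and $Q$ are mutually contiguous.

Let $c_0$ and $A_0$ be the quantities in Condition 4 for $g_0$. We require

$$\eta\le\min\{c_0/(4C_0),\ \lambda_{\min}(A_0)^{1/2}/2\}.$$

Every realization of $g$ then satisfies Condition 4 with common constants, and with $3c_0/4$ in place of $c_0$. Constants $C$ may depend on $\eta$, but not on $n$ or on that realization.

Write $X=\bar X+\xi$, where $\bar X=n^{1/2}(f_\theta-f)$. For centred, independent and identically distributed $\zeta_i$, and $j\ge2$, the Marcinkiewicz–Zygmund inequality gives $E|n^{-1/2}\sum_i\zeta_i|^j\le C_jE|\zeta_1|^j$. With $j=2p+4$, it follows that

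$$E_t|G\xi|^j\le C,\qquad E_t|\xi|_\infty^j\le\sum_yE_t|\xi_y|^j\le C\sum_y\{f_\theta(y)+f(y)\}\le C,\tag{6}$$

uniformly in $t$. The same moment bound holds for $n^{1/2}\{S_n-s(\theta)\}$.

### 7.2. Proof of Theorem 1

We use three lemmas, proved in §7.3. The first shows that $Q(H)$ is rarely comparable with a given threshold.

**Lemma 1.** *Let $k=\infty$.*

*(i) For every $C$, $\sup_a{\rm pr}\{|\log Q(H)-a|\le C\}\to0$.*

*(ii) Suppose ${\rm pr}\{Q(H)\le a_n\}\to\gamma$, and let $u(Y)$ be a centred, square-integrable random vector. Then $n^{-1/2}\sum_iu(Y_i)$ and $1\{Q(H)\le a_n\}$ converge jointly to independent $N\{0,{\rm var}\,u(Y)\}$ and Bernoulli$(\gamma)$ variables.*

The second shows that differences of histograms are rarely degenerate. Call an integer sequence primitive if its entries have greatest common divisor one.

**Lemma 2.** *Let $k=\infty$. For every $j>0$, uniformly in $n$ and $\theta\in\mathcal P$,*

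$$E_t(|X|_\infty^{-j};X\ne0)\le C_j,\qquad E_t\{\Delta(X,X^*)^{-j};\Delta(X,X^*)>0\}\le C_j.$$

*Also, $H'-H$ is primitive with probability tending to one, and $\max Q=O(n^{-j})$.*

The third describes the effect of the perturbation.

**Lemma 3.** *Let $x\ne0$ and $x^*$ be finitely supported.*

*(i) The density of $Gx$ is at most $C|x|_\infty^{-d}$. For $0<h\le1$,*

$$E_gK_h(Gx)\le C|x|_\infty^{-d}\,{\rm pr}_g(|Gx|\le1+2\eta|x|_\infty).$$

*(ii) If $\Delta=\Delta(x,x^*)>0$, then $(Gx,Gx^*)$ has a density with Lipschitz constant at most $C\Delta^{-d-1}(|x|_\infty+|x^*|_\infty)$.*

*Proof of Theorem 1.* Let $\mathcal B_n$ be the set of histograms with $Q$-probability at most $b^d$. By passing to subsequences, assume that ${\rm pr}(H\in\mathcal B_n)\to\gamma$. Define

$$M_h(t)=E_t\{K_h(GX);\ H'\in\mathcal B_n,\ X\ne0\mid H,g\}.$$

*Step 1: probable histograms.* By Lemma 3(i), the expected number of histograms $H'\notin\mathcal B_n$ with $H'\ne H$ and $|GX|\le b$ is at most

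$$C\,E_0\Big\{|X|_\infty^{-d}\frac{b^d}{Q(H')};\ Q(H')>b^d,\ X\ne0\Big\}.$$

The variable $\{b^d/Q(H')\}1\{Q(H')>b^d\}$ is bounded by one, and tends to zero in probability by Lemma 1(i). By Lemma 2 and the Cauchy–Schwarz inequality, the display tends to zero. Thus, with probability tending to one,

$$L_n(t)=Q(H)R_t(H)+b^dM_b(t)\quad\text{for all }t.\tag{7}$$

*Step 2: changing the bandwidth.* Fix $t$ and $h\in(0,1)$, and take $n$ large enough that $b\le h$. We show that

$$\limsup_nE|M_b(t)-M_h(t)|\le C_th^{1/2}.\tag{8}$$

Let $\mathcal C_n$ consist of those $H'\in\mathcal B_n$ for which $H'-H$ is primitive and $Q_t(H')\le hb^d$. This set does not depend on $g$.

Under $Q_t$ we have $R_t(H')=O_p(1)$. By Lemma 1(i) and contiguity, $b^{-d}Q(H')1(H'\in\mathcal B_n)=o_p(1)$. Together with Lemma 2, these give ${\rm pr}_t(H'\in\mathcal B_n\setminus\mathcal C_n)\to0$. Replacing $\mathcal B_n$ by $\mathcal C_n$ therefore changes each of $M_b(t)$ and $M_h(t)$ by an amount whose mean is at most

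$$C\,E_t(|X|_\infty^{-d};\ X\ne0,\ H'\in\mathcal B_n\setminus\mathcal C_n)=o(1).$$

Put $\Psi=K_b-K_h$. After the replacement, the second moment of the difference is

$$E_t\big[E_g\{\Psi(GX)\Psi(GX^*)\};\ H',H''\in\mathcal C_n\big].\tag{9}$$

The function $\Psi$ integrates to zero, vanishes outside the ball of radius $h$, and satisfies $\int|\Psi|\le2\kappa$ and $\int\Psi^2\le Cb^{-d}$.

If $\Delta=\Delta(X,X^*)>0$, subtract from the joint density of $(GX,GX^*)$ its value at the origin. Lemma 3(ii) then bounds the inner expectation by

$$Ch\,\Delta^{-d-1}(|X|_\infty+|X^*|_\infty).$$

By Lemma 2 and (6), these pairs contribute at most $C_th$ to (9).

If $\Delta=0$, primitivity forces $X^*=\pm X$. Given $H$ and $H'$, the probability that this occurs with $H''\in\mathcal C_n$ is at most $2hb^d$. By Lemma 3(i), the inner expectation is at most $Cb^{-d}|X|_\infty^{-d}$. These pairs contribute at most $Ch$, which proves (8).

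*Step 3: fixed bandwidth.* Fix $g,t,h$, and let $W_n'$ be the analogue of $W_n$ for $H'$, so that $GX=W_n'-W_n$. Apply Lemma 1(ii) to $u=\{g-s(\theta_0),\ell\}$, followed by (5) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). Under $Q_t$, the variables $W_n'$ and $1(H'\in\mathcal B_n)$ converge to independent $N(Dt,A)$ and Bernoulli$(\gamma)$ variables.

As $K_h$ is bounded and almost everywhere continuous, whenever $w_n\to w$,

$$E_t\{K_h(W_n'-w_n);H'\in\mathcal B_n\mid g\}\to\gamma\int K_h(v)\phi_A(w+v-Dt)\,dv.$$

This convergence is therefore uniform over bounded values of $w$. The limit differs from $\gamma\kappa\phi_A(w-Dt)$ by at most $Ch$. Also, $W_n$ is tight and ${\rm pr}_t(X=0)\to0$. Bounded convergence gives

$$\limsup_nE|M_h(t)-\gamma\kappa\phi_A(W_n-Dt)|\le Ch.$$

Combining this with (8) and letting $h\to0$, we obtain

$$E|M_b(t)-\gamma\kappa\phi_A(W_n-Dt)|\to0.\tag{10}$$

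*Step 4: tails.* Our choice of $\eta$ gives $|G\bar X|\ge3c_0|t|/4$ and $2\eta|\bar X|_\infty\le c_0|t|/2$. Hence $|GX|\le1+2\eta|X|_\infty$ implies

$$|G\xi|+2\eta|\xi|_\infty\ge c_0|t|/4-1.$$

By (6), this has probability at most $C(1+|t|)^{-2p-4}$. Lemmas 2 and 3(i), with the Cauchy–Schwarz inequality, now give

$$EM_b(t)\le C(1+|t|)^{-p-2}\qquad(\theta\in\mathcal P).$$

The same bound holds for $E\phi_A(W_n-Dt)$ on $\mathbb R^p$, by the moment bound on $W_n$ and $|Dt|\ge3c_0|t|/4$. Dominated convergence and (10) yield

$$r_n(t)M_b(t)\approx\gamma\kappa\phi_A(W_n-Dt).\tag{11}$$

Similarly, let $\Omega=\{|W_n|\le a,|V_n|\le a\}$. A change of measure gives

$$E\{R_t(H);\Omega\}\le{\rm pr}_t(|W_n'|\le a)\le C_a(1+|t|)^{-p-2}.$$

For fixed $t$, contiguity makes $R_t(H)$ uniformly integrable. Using (5) and dominated convergence on $\Omega$, and then letting $a\to\infty$, we find

$$r_n(t)R_t(H)\approx\exp(t^TV_n-t^TI_Ft/2).\tag{12}$$

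*Step 5: conclusion.* The right-hand sides of (11) and (12) have norms that are $O_p(1)$. Their integrals are bounded away from zero in probability, provided in the first case that $\gamma>0$. After normalization they are $\pi_n^S$ and $\pi_n^F$.

By Lemma 1(i), $b^d/Q(H)=o_p(1)$ on $\mathcal E_n$, and $Q(H)/b^d=o_p(1)$ on its complement. Divide (7) by $Q(H)$ on the first event and by $b^d$ on the second. If $\gamma=0$, the second event has vanishing probability. This proves (i).

The limit in (ii) follows from (i) and Lemma 1(ii). To obtain $\beta\in(0,1)$, take $b^d$ to be a $(1-\beta)$-quantile of $Q(H)$. This tends to zero by Lemma 2, and the atoms of $Q(H)$ are negligible by Lemma 1(i). The endpoints follow by letting the quantile level tend to zero or one. □

### 7.3. Proof of Lemmas

For a histogram and a fixed $r$, let $\mathcal F_r$ be generated by the totals $T_i=H_{2i}+H_{2i+1}$, for $i=0,\ldots,r-1$, and by the counts $H_y$ for $y\ge2r$. Given $\mathcal F_r$, these $r$ counts $H_{2i}$ are independent binomial variables with $T_i$ trials.

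By Conditions 1 and 3, their success probabilities are bounded away from zero and one, uniformly in $\theta$. Outside an $\mathcal F_r$-measurable event of exponentially small probability, every $T_i$ is at least $c_rn$. Each conditional binomial law then has atoms of size at most $C_rn^{-1/2}$.

*Proof of Lemma 1.* By the de Moivre–Laplace local limit theorem,

$$\log Q(H)=F_n-\tfrac12\sum_{i<r}\zeta_i^2+o_p(1).$$

Here $F_n$ is $\mathcal F_r$-measurable, and the standardized binomial counts $\zeta_i$ converge conditionally to independent standard normal variables. The upper limit in (i) is thus at most

$$\sup_a{\rm pr}(|\chi_r^2/2-a|\le C+1),$$

which tends to zero as $r\to\infty$.

For (ii), first suppose that $u(y)=0$ for $y\ge r$, and condition on $\mathcal G_r=\sigma(H_y:y\ge r)$. The first $r$ counts are then multinomial. Their local limit theorem shows that $\log Q(H)$ differs from a $\mathcal G_r$-measurable variable by $O_p(1)$. By (i), the event $\{Q(H)\le a_n\}$ differs from a $\mathcal G_r$-measurable event by a set of vanishing probability.

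Given $\mathcal G_r$, the sum $\sum_iu(Y_i)$ is distributed as a sum of $n\{{\rm pr}(Y<r)+o_p(1)\}$ independent centred terms, each with variance ${\rm var}\{u(Y)\}/{\rm pr}(Y<r)$. The conditional central limit theorem proves (ii) for such $u$.

A general $u$ is the limit in mean square of $[u(y)-E\{u(Y)\mid Y<r\}]1(y<r)$. The corresponding normalized sums converge in mean square uniformly in $n$, which completes the proof. □

*Proof of Lemma 2.* Fix $H$ and apply the conditioning above to $H'$. This gives

$${\rm pr}_t(|X|_\infty\le u\mid H)\le C_r(u+n^{-1/2})^r.$$

Taking $u=0$ bounds $\max Q$. Non-zero values of $|X|_\infty$ are at least $n^{-1/2}$, so ${\rm pr}_t(0<|X|_\infty\le u)\le C_ru^r$. The first moment bound follows by taking $r>j$.

Next fix $X^*\ne0$, and choose $z$ with $|X_z^*|=|X^*|_\infty$. Condition on $\mathcal F_r$ and, if $z<2r$, on the two counts in the pair containing $z$. This fixes $X_z$. The inequality $\Delta\le u$ confines each of at least $r-1$ remaining independent variables $X_{2i}$ to an interval of length $2u/|X^*|_\infty$. Averaging with the first moment bound gives

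$${\rm pr}_t(0<\Delta\le u)\le C_r(u+n^{-1/2})^{r-1}.$$

Non-zero values of $\Delta$ are at least $1/n$. For $u\le1$ the probability is therefore at most $C_ru^{(r-1)/2}$. Take $r>2j+1$.

Finally, consider a unimodal law on the integers with largest atom $a$. Its mass function has total variation $2a$, so any two residue classes modulo $m$ differ in probability by at most $2a$. Each class thus has probability at most $m^{-1}+2a$. If $H'-H$ is not primitive, some $m\in\{2,\ldots,n\}$ divides all its entries. This has probability at most

$$\sum_{m=2}^n(m^{-1}+C_rn^{-1/2})^r+o(1).$$

For $r\ge3$, the triangle inequality in $\ell^r$ bounds the upper limit by $\sum_{m\ge2}m^{-r}$. Let $r\to\infty$. □

*Proof of Lemma 3.* Choose $z$ with $|x_z|=|x|_\infty$ and condition on all $U_y$ except $U_z$. Then $Gx=a+\eta x_zU_z$ for a fixed $a$, which gives the density bound. The conditional mean of $K_h(Gx)$ vanishes unless $|a|\le1+\eta|x|_\infty$. In that case $|Gx|\le1+2\eta|x|_\infty$ surely, which proves (i).

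For (ii), choose $y,z$ attaining $\Delta$ and condition on all other perturbations. The pair $(Gx,Gx^*)$ is an affine image of $(U_y,U_z)$, which has a Lipschitz density. The linear part has absolute determinant $\eta^{2d}\Delta^d$, and its inverse has norm at most $C(|x|_\infty+|x^*|_\infty)/\Delta$. This gives the bound for the conditional density, and averaging preserves it. □

### 7.4. Proof of Proposition 1

Let $\lambda_y=nf(y)$, and let $P(j;\lambda)$ be the Poisson mass function. Then

$$Q(H)=\prod_yP(H_y;\lambda_y)\big/P(n;n),$$

and $\log P(n;n)=O(\log n)$. By Stirling's formula, uniformly in $j\ge0$ and $\lambda>0$,

$$-\log P(j;\lambda)=\{j\log(j/\lambda)-j+\lambda\}+\tfrac12\log(j+1)+O(1).$$

The term in braces lies between zero and $(j-\lambda)^2/\lambda$. For $\lambda_y\ge1$, the binomial law of $H_y$ gives

$$E\big|\log\{(H_y+1)/\lambda_y\}\big|\le E\{(H_y+1)/\lambda_y\}+E\{\lambda_y/(H_y+1)\}\le3.$$

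Hence $E|\log P(H_y;\lambda_y)+\frac12\log\lambda_y|\le C$. There are $O(\log n)$ such values of $y$.

For $\lambda_y<1$, the bound $\log j!\le j(j-1)$ gives

$$E\{-\log P(H_y;\lambda_y)\}\le2\lambda_y+\lambda_y\log(1/\lambda_y).$$

These terms have bounded sum, because $f$ eventually decreases at least geometrically. Therefore

$$-\log Q(H)=\tfrac12\sum_y\{\log n+\log f(y)\}_++O_p(\log n).$$

In case (i), $-\log f(y)\sim ay$ and the sum is asymptotic to $(\log n)^2/(2a)$. In case (ii), $-\log f(y)\sim y\log y$ and the sum is asymptotic to $(\log n)^2/(2\log\log n)$. □

## 8. Proof of Results from Section 4

### 8.1. Overview and Notation

We represent the differences $m=(m_1,m_2)\in\mathbb Z^{k-d}\times\mathbb Z^d$ between simulated and observed histograms by the lattice

$$\Lambda_n=\Big\{\Big(\frac{m_1}{n^{1/2}},\ \frac{Bm_1+m_2}{n\varepsilon_n}\Big):m\in\mathbb Z^k\Big\}.$$

Its point $(u,v)$ corresponds to $n^{-1/2}m=(u,-Bu+b_nv)$ and receives kernel weight $K(G_2v)$. We have $\Lambda_n=\rho_n\Gamma(b_n)$, where

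$$\rho_n=(\varepsilon_n^*/\varepsilon_n)^{d/k}=n^{-1/2}b_n^{-d/k},\qquad \Gamma(b)=\big\{\big(b^{d/k}m_1,\ b^{d/k-1}(Bm_1+m_2)\big):m\in\mathbb Z^k\big\}.$$

The lattice $\Gamma(b)$ has covolume one. The following deterministic lemma reduces the problem to the geometry of $\Lambda_n$.

**Lemma 4.** *Take histograms with $Z_n\to z$, and summary matrices converging to a matrix $G$ that satisfies Condition 4 and has $G_2$ invertible. If $w_n\mu_{\Lambda_n}$ converges vaguely to $\mu\ne0$ for some constants $w_n>0$, then $\|\pi_n-\pi(\cdot\,;z,\mu)\|\to0$.*

*Proof.* By Condition 3, Condition 4 holds with common constants in a neighbourhood of $G$. Choose $\delta\le1$ such that $K(G_2v)\ge1/2$ for $|v|\le\delta$ throughout that neighbourhood.

By taking differences of lattice points, a set of diameter $\delta$ contains at most $2\mu_{\Lambda_n}(|u|\le1)$ points of $\Lambda_n$. Each set $\{|u-u_0|\le1,|G_2v|\le1\}$ is covered by a bounded number of such sets. Thus the masses that $w_n\mu_{\Lambda_n}$ gives to unit balls are uniformly bounded.

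The multinomial probabilities satisfy

$$n^{k/2}Q_t(j)\le C\exp(-c|j-nf_\theta|^2/n).\tag{13}$$

When all $k+1$ empirical frequencies exceed $\frac12\min_{\theta,y}f_\theta(y)$, this follows from Stirling's formula and Pinsker's inequality. Otherwise $|j/n-f_\theta|$ is bounded away from zero, and Hoeffding's inequality absorbs the factor $n^{k/2}$.

For fixed $t$, the multinomial local limit theorem and vague convergence now give

$$w_nn^{k/2}L_n(t)\to\int\phi_\Sigma\{z+(u,-Bu)-Jt\}\,\mu(du)>0.$$

Large values of $u$ are negligible by (13) and the bound on unit balls.

For an accepted histogram $j$, put $e=n^{-1/2}(j-nf_\theta)$. Condition 4 gives $|Ge|\ge c|t|-|GZ_n|-b_n$. The right-hand side of (13) is therefore at most $C\exp(-c'|t|^2-c'|e|^2)$. The first $k-d$ coordinates of $e$ are a translate of $u$, so summation gives $w_nn^{k/2}L_n(t)\le Ce^{-c'|t|^2}$. Dominated convergence completes the proof. □

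There are two immediate cases.

(a) If the covering radius of $\Lambda_n$ tends to zero, take $w_n$ to be its covolume. As $K$ is Riemann integrable, Riemann sums over Voronoi cells show that $\mu$ is a positive multiple of Lebesgue measure.

(b) If the length of the shortest non-zero vector of $\Lambda_n$ tends to infinity, take $w_n=1$. Then $\mu=\delta_0$.

Since $Z_n$ is tight, these give $\pi_n\approx\pi_n^S$ and $\pi_n\approx\pi_n^F$ respectively.

### 8.2. Proof of Theorem 2

For $b\le1$, a non-zero vector of $\Gamma(b)$ with length $\lambda\le1$ comes from an $m$ satisfying $|m|\le C\lambda b^{-d/k}$ and $|Gm|\le C\lambda b^{1-d/k}$. Substitution in (4) gives $\lambda^k\ge cb^{\tau d/k}$, and hence $\lambda\ge cb^\tau$.

Minkowski's second theorem bounds the product of the successive minima of $\Gamma(b)$ by a constant. Its covering radius is therefore at most $Cb^{-k\tau}$. Thus $\Lambda_n$ has shortest vector of length at least $c\rho_nb_n^\tau$, and covering radius at most $C\rho_nb_n^{-k\tau}$.

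With $\tau=0$, cases (a) and (b) prove (i). For (ii), use $b_n^{-1}=(n^{1/2}\rho_n)^{k/d}$ and take $\tau$ sufficiently small relative to $\delta$.

For (iii) we use the equidistribution of expanding horospheres (Kleinbock & Margulis, 1996, Proposition 2.2.1). In our notation it states that, if $B$ has any absolutely continuous distribution, then $\Gamma(b)$ converges in distribution, as $b\to0$, to the invariant probability measure on lattices of covolume one.

Applying this conditionally on each positive-probability event determined by $G$ shows that

$$\{G,\Gamma(b_n),Z_n\}\to(G,\Gamma,Z)$$

in distribution, with independent limits. By Skorokhod's representation we may assume almost sure convergence. If $\rho_n$ tends to zero or infinity, case (a) or (b) applies.

Otherwise $\Lambda_n\to\Lambda=c^{-d/k}\Gamma$. By Siegel's (1945) mean value theorem, the expected number of non-zero points of $\Gamma$ in a Borel set equals its volume. Almost surely, therefore, $K$ is continuous at $G_2v$ for every $(u,v)\in\Lambda$, the origin being covered by Condition 2. It follows that $\mu_{\Lambda_n}\to\mu_\Lambda$ vaguely, and Lemma 4 applies. □

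### 8.3. Proof of Proposition 2

The lattice $\Lambda_n$ has a basis of vectors of length $O\{n^{-1/2}+(n\varepsilon_n)^{-1}\}$. Case (a) proves (i).

For (ii), put $\delta_n=n\varepsilon_n$. Let $O_n$ be the open set of numbers $a/j+\omega$, with integers $a$ and $1\le j\le\delta_n^{-1/4}$, and

$$(\delta_n/n)^{1/2}<\omega<2(\delta_n/n)^{1/2}.$$

Each set $\bigcup_{n\ge n_0}O_n$ is dense, so the numbers lying in infinitely many $O_n$ form a residual set.

Let $B\in O_n$ and fix $R$. An accepted difference with $|m_1|\le Rn^{1/2}$ satisfies

$$|am_1+jm_2|\le j(\delta_n+2R\delta_n^{1/2})<1$$

for large $n$. Hence $am_1+jm_2=0$, so $|\omega m_1|\le\delta_n$ and $n^{-1/2}|m_1|\le\delta_n^{1/2}$. Along the subsequence with $B\in O_n$, the measures $\mu_{\Lambda_n}$, normalized to give the unit ball mass one, converge vaguely to the point mass at zero. Lemma 4 gives the result. □
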